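\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\qv}{\langle M\rangle}

\title{Sharp sample path estimation\\ for jump processes in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest possible probability that a martingale $M$ in a Hilbert space, with jumps of norm at most $c$, ever leaves the envelope $|M_t|<a+\gamma\qv_t$. Here $M$ is either a compensated jump process of locally finite intensity or a martingale in discrete time. The known bound is $2e^{-\lambda a}$, where $\lambda$ is Freedman's exponent. We find the best constant that can replace $2$ in the underlying exponential moment inequality. It lies strictly between $1$ and $2$, does not depend on the dimension, and is determined by one orbit of an explicit planar ODE. We then find the largest exit probability itself, up to a factor that tends to $1$ as $\gamma a\to\infty$, uniformly in the jump bound and the dimension. In both results, sharpness is shown by real-valued jump processes.
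\end{abstract}

\section{Introduction}\label{sec:intro}
A sample path estimate confines a process, for all time and with high probability, to an envelope around its compensator. Foxall \cite[Theorem 4]{foxall} proved such an estimate for real-valued hybrid jump processes, which are driven by a point process and move absolutely continuously between jumps. If $M$ is the compensated process and the jumps have size at most $c$, his result gives
\begin{equation}\label{eq:old}
\P(\,|M_t|\ge a+\gamma\qv_t\ \hbox{for some}\ t\,)\le 2e^{-\lambda_0a},\qquad\hbox{where}\quad \gamma=\tfrac12\lambda_0e^{\lambda_0c}.
\end{equation}
In this article we ask how large the left-hand side can really be, on the line or in any Hilbert space. We determine its supremum to first order as $\gamma a\to\infty$, which covers every regime in which that supremum tends to zero.\\

It is known that $\lambda_0$ can be replaced by the larger number $\lambda$ that solves $e^{\lambda c}-1-\lambda c=\gamma\lambda c^2$. This goes back to Freedman \cite{freedman}; see \cite{dvz} for continuous time. Dimension-free estimates were obtained by Kallenberg and Sztencel \cite{ks} and by Pinelis \cite{pinelis}, whose argument uses $\cosh(\lambda|M|)$. In the form given by Howard, Ramdas, McAuliffe and Sekhon \cite[Theorem 1 and Corollary 10]{howard}, it yields the bound $2e^{-\lambda a}$ for discrete-time martingales in Hilbert space. To our knowledge this is the best exponential bound available for the event in \eqref{eq:old}. Recent vector-valued inequalities use other information, namely the covariance operator \cite{janz} or a fixed number of steps of bounded length \cite{js}. Exact crossing probabilities are known in some related scalar problems. With no bound on the jumps, the one-sided value is $1/(1+\gamma a)$, by Dubins and Savage \cite{ds} and Hajek \cite{hajek}. Storopoli \cite{storopoli} treats sums of $[0,1]$-valued variables in terms of their compensators.\\

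We show that the factor $2$ is too large for every $c>0$, and we identify the best constant $K(0)$ in the corresponding exponential moment inequality. A consequence in closed form is
$$\P(\,|M_t|\ge a+\gamma\qv_t\ \hbox{for some}\ t\,)\le K(0)e^{-\lambda a}\le\Big(1+\frac{\lambda}{2\gamma}\Big)e^{-\lambda a},$$
where $1+\lambda/2\gamma$ decreases from $2$ to $1$ as $\gamma c$ increases from $0$ to $\infty$. We then show that the supremum of the left-hand side is asymptotic to $CK(0)e^{-\lambda a}$ as $a\to\infty$, with $C$ explicit. The factor $K(0)$ measures what a process can gain near the centre of the envelope, and $C$ what it must lose near the edge. Their product is asymptotic to $1/(\lambda c)$ as $\gamma c\to\infty$, so the known bound can be too large by an arbitrarily large factor.\\

Our proofs follow Burkholder's method of special functions; see \cite{osekowski}. The main difficulty has no one-sided counterpart. Near the centre, the largest permitted jump is not the best one, and the optimal jump size solves a free boundary problem. In dimension two or more we must also rule out any gain from tangential motion, which is optimal in other radially symmetric problems \cite{cr}. Near the edge we adapt Hajek's big jump construction \cite{hajek} to bounded jumps, and use the classical renewal argument of ruin theory \cite[Chapter XI]{feller}.\\

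Section \ref{sec:main} sets out the processes, the special functions and the two theorems. Section \ref{sec:app} applies them to the width of the envelope, to deviations with bounded quadratic variation, and to ODE approximation. The theorems are proved in Section \ref{sec:proof}.

\section{Definitions and Main Results}\label{sec:main}
The state space $\X\ne\{0\}$ is a real separable Hilbert space, with inner product $x\cdot y$ and norm $|x|$. Following \cite{foxall}, a \emph{hybrid jump process} (hjp) has the form
$$X_t=X_0+\int_0^tD_s\,ds+\sum_{(s,u)\in\mathcal N,\ s\le t}\Delta_s(u),\qquad t<\zeta.$$
Here $\mathcal N$ is a marked point process on $\R_+\times[0,1]$ with stochastic intensity $q_s\,ds\,du$. The rate $q$ and the derivative $D$ are progressively measurable, and the jump function $\Delta$ is predictable. The lifetime $\zeta$ is an increasing limit of stopping times, up to each of which $\int(q_s+|D_s|)ds$ is bounded. The \emph{drift} and \emph{diffusivity} are
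$$\mu_t(X)=D_t+q_t\int_0^1\Delta_t(u)\,du\quad\hbox{and}\quad\sigma_t^2(X)=q_t\int_0^1|\Delta_t(u)|^2du.$$
When the jumps are bounded, the \emph{compensated process} $M_t=X_t-X_0-\int_0^t\mu_s(X)ds$ is a local martingale on $[0,\zeta)$, with predictable quadratic variation $\qv_t=\int_0^t\sigma_s^2(X)ds$.\\

Fix $c,\gamma>0$. We call $M$ \emph{admissible} if it is one of the following.
\begin{enumerate}[noitemsep]
\item The compensated process of an hjp in $\X$ with $|\Delta|\le c$.
\item A discrete-time martingale in $\X$ with $M_0=0$ and $|M_n-M_{n-1}|\le c$. In this case $\zeta=\infty$ and $\qv_n=\sum_{i\le n}\E[\,|M_i-M_{i-1}|^2\mid\F_{i-1}]$.
\end{enumerate}
We allow the process to start away from the centre of the envelope. For $a>0$ and $x\in\X$ let
$$p(a,x)=\sup_{M\ \mathrm{admissible}}\P\big(\,|x+M_t|\ge|x|+a+\gamma\qv_t\ \hbox{for some}\ t<\zeta\,\big).$$
The event in \eqref{eq:old} corresponds to $x=0$. Define $\lambda,\theta,\phi>0$ by
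\begin{equation}\label{eq:lambda}
\phi=\gamma\lambda=\frac{e^{\lambda c}-1-\lambda c}{c^2}=\frac{e^{-\theta c}-1+\theta c}{c^2}.
\end{equation}
Then $\lambda^2<2\phi<\theta^2$, and in particular $\lambda<2\gamma$. We next define two functions $f,V$ and a constant $C$, first for $c=1$.\\

The function $f$ describes the centre. Let
$$g(z)=\alpha e^{\lambda z}+(1-\alpha)e^{-\theta z},\qquad\alpha=\frac{\theta^2-2\phi}{\theta^2-\lambda^2}\in(0,1),$$
and consider the following system for $(b,s)\in\R^2$, in which $j=b+s$:
\begin{equation}\label{eq:ode}
\dot b=2\phi A-g''(s),\quad\dot s=\phi jB,\qquad\hbox{where}\quad A=\frac{g(s)-jg'(s)}{1-\phi j^2},\quad B=g'(s)-2\phi jA.
\end{equation}
Lemma \ref{lem:f} shows that exactly one orbit leaves the origin into the positive quadrant, and that $b$ increases along it until $B$ first vanishes. Let $r_0$ be the value of $b$ at that time. Regard $A$ as a function of $b\in[0,r_0]$ along the orbit, and set
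\begin{equation}\label{eq:f}
f(r)=\frac{e^{\lambda r_0}}{\alpha}\times\begin{cases}A(r_0-r),&0\le r\le r_0,\\ g(r-r_0),&r\ge r_0.\end{cases}
\end{equation}

The function $V$ describes the edge. Let $k$ be the continuous function with
\begin{equation}\label{eq:k}
k(y)=\frac1{(1+\gamma y)^2}\quad\hbox{for}\ 0\le y\le1,\qquad k(y)=\frac1{1+\gamma}\int_{y-1}^yk(z)\,dz\quad\hbox{for}\ y\ge1.
\end{equation}
By Lemma \ref{lem:V}, $k$ is positive and has integral $I=(\gamma^2-\gamma+\log(1+\gamma))/\gamma^3$. Set $V(y)=1$ for $y\le0$, and
\begin{equation}\label{eq:V}
V(y)=\frac1I\int_y^\infty k(z)\,dz\quad\hbox{for}\ y\ge0,\qquad C=\frac{e^\lambda}{\lambda I(e^\lambda-1-\gamma)}\int_0^1\frac{e^{\lambda y}-1}{(1+\gamma y)^2}\,dy.
\end{equation}
For general $c$, use these definitions with $\gamma c$ in place of $\gamma$, and evaluate the functions at $r/c$ and $y/c$. Finally, let
$$K(r)=f(r)e^{-\lambda r}.$$

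Our first result identifies the best constant in the exponential moment inequality, for every starting point.

\begin{theorem}[Best exponential estimate]\label{thm:exp}
For all $c,\gamma>0$ and $x\in\X$,
\begin{equation}\label{eq:exp}
\sup_{M,\tau}\ \E\big[\exp(\lambda|x+M_\tau|-\gamma\lambda\qv_\tau);\ \tau<\zeta\,\big]=K(|x|)\,e^{\lambda|x|},
\end{equation}
where $M$ ranges over admissible processes and $\tau$ over stopping times. The supremum is unchanged if $M$ is restricted to hjp with values in a line. Moreover, for $r\ge0$,
\begin{equation}\label{eq:Kbounds}
1+\frac\lambda\theta e^{-(\lambda+\theta)r}\le K(r)\le1+\frac\lambda{2\gamma}e^{-(\lambda+2\gamma)r}<2.
\end{equation}
\end{theorem}

The constant $K(0)$ depends only on $\lambda c$. By \eqref{eq:Kbounds} it tends to $2$ as $\lambda c\to0$ and to $1$ as $\lambda c\to\infty$. For example, $1.66<K(0)<1.70$ when $\lambda c=1$, and $1.37<K(0)<1.46$ when $\lambda c=2$. Our main result shows that the same function $K$ governs the exit probability.

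\begin{theorem}[Sharp sample path estimate]\label{thm:main}
Let $a,c,\gamma>0$ and $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item We have
$$p(a,x)\le K(|x|)e^{-\lambda a}\qquad\hbox{and}\qquad V(a)\le p(a,x)\le V\Big(a-\frac{e^{-2\gamma|x|}}{2\gamma}\Big).$$
\item As $\gamma a\to\infty$, uniformly in $\gamma$, $c$, $x$ and $\X$,
$$p(a,x)=(1+o(1))\,K(|x|)\,V(a).$$
\item For fixed $\gamma,c$ there is $\delta>0$ such that, as $a\to\infty$, uniformly in $x$ and $\X$,
$$p(a,x)=\big(1+O(e^{-\delta a})\big)\,C\,K(|x|)\,e^{-\lambda a}.$$
\end{enumerate}
All three statements remain true if the supremum defining $p$ is restricted to hjp with values in a line.
\end{theorem}

Since $V(a)\ge e^{-2\gamma a}$ by Lemma \ref{lem:V}, $p(a,x)$ can only be small when $\gamma a$ is large. So (ii) gives $p(a,x)$ with small relative error whenever $p(a,x)$ is small. In particular, extra dimensions do not increase it to first order. We do not determine its exact value at finite $\gamma a$.\\

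Taking $\X=\R$ and $x\to\pm\infty$ in (i) gives the one-sided bound $e^{-\lambda a}$, and hence \cite[Theorem 4]{foxall}. To compare (iii) with $2e^{-\lambda a}$, take $c=1$ and let $\gamma\to\infty$. Then $\gamma\sim e^\lambda/\lambda$ and $I\sim1/\gamma$, and the last integral in \eqref{eq:V} is asymptotic to $e^\lambda/(\lambda\gamma^2)$. Therefore $CK(0)\sim1/\lambda$, as stated in the introduction.

\section{Applications}\label{sec:app}
\noindent\textbf{Width of the envelope.} Fix $\gamma,c$, and let $a(\ep)$ be the infimum of those $a$ for which every admissible process satisfies $|M_t|<a+\gamma\qv_t$ for all $t<\zeta$ with probability at least $1-\ep$. Since $p(a,0)$ is non-increasing in $a$, Theorem \ref{thm:main} gives
$$a(\ep)\le\frac1\lambda\log\frac{K(0)}\ep\quad\hbox{for}\ 0<\ep<1,\qquad a(\ep)=\frac1\lambda\log\frac{CK(0)}\ep+o(1)\quad\hbox{as}\ \ep\to0.$$

\noindent\textbf{Bounded quadratic variation.} Pinelis' version of Bennett's inequality \cite[Theorem 3.4]{pinelis} has the prefactor $2$. In Hilbert space we can reduce it for all values of the parameters.

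\begin{corollary}[Bennett's inequality]\label{cor:bennett}
Let $M$ be admissible, let $\delta,v>0$, and put $y=c\delta/v$. Then
\begin{multline}\label{eq:bennett}
\P(\,|M_t|\ge\delta\ \hbox{and}\ \qv_t\le v\ \hbox{for some}\ t<\zeta\,)\\
\le\Big(1+\frac{\log^2(1+y)}{2(y-\log(1+y))}\Big)\exp\Big(-\frac v{c^2}\big((1+y)\log(1+y)-y\big)\Big).
\end{multline}
\end{corollary}

\begin{proof}
Choose $\gamma$ so that $\lambda c=\log(1+y)$, which gives $\gamma\lambda c^2=y-\log(1+y)$. Apply \eqref{eq:exp} with $x=0$ at the first time that $|M_t|\ge\delta$. The probability is at most $K(0)e^{-\lambda\delta+\gamma\lambda v}$, and $K(0)\le1+\lambda/2\gamma$.
\end{proof}

The prefactor in \eqref{eq:bennett} is less than $2$ and tends to $1$ as $y\to\infty$. We do not claim that it is optimal for this event.\\

\noindent\textbf{ODE approximation.} Let $X$ be an hjp with jumps bounded by $c$. Suppose that $\sigma_t^2(X)\le\rho$ and $\mu_t(X)=F(X_t)$, where $F:\X\to\X$ has Lipschitz constant $L$. Let $z$ solve $z'=F(z)$ with $z_0=X_0$. As in \cite{kurtz,dn}, Gronwall's inequality gives $|X_t-z_t|\le e^{Lt}\sup_{s\le t}|M_s|$. Hence
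$$\P(\,|X_t-z_t|>e^{Lt}\delta\ \hbox{for some}\ t<T\wedge\zeta\,)$$
is at most the right-hand side of \eqref{eq:bennett} with $v=\rho T$. For instance, let $X_t\in\ell^2$ record the type frequencies of $n$ individuals with countably many possible types, each changing type at rate at most $\beta$. If the drift is Lipschitz, the bound applies with $c=\sqrt2/n$ and $\rho=2\beta/n$, so that $y=\delta/(\sqrt2\beta T)$ and $v/c^2=n\beta T$.

\section{Proofs}\label{sec:proof}
Replacing $M,a,x,\gamma$ by $M/c,a/c,x/c,\gamma c$, we assume from now on that $c=1$. We write $R_t=|x+M_t|$. The first lemma reduces the supermartingale property in $\X$ to inequalities on the half-line. Subscripts on $U$ denote partial derivatives.

\begin{lemma}[Radial supermartingales]\label{lem:radial}
Let $U:\R_+^2\to\R_+$ be continuous. Let $G\subset\R_+^2$ be relatively open, and such that $(r,v)\in G$ implies $(r,v')\in G$ for $v'\ge v$. Suppose that on $G$ the function $U$ is $C^1$, with derivatives bounded on bounded sets, and is convex and non-increasing in $v$. Suppose also that at each $(r,v)\in G$,
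\begin{gather}
0\le U_r\le-2rU_v,\label{eq:tang}\\
U(s,v)\le U(r,v)+U_r\,(s-r)-U_v\,(s-r)^2\quad\hbox{for}\ 0\le s\le r+1.\label{eq:rad}
\end{gather}
Let $M$ be admissible and $S_t=U(R_t,\qv_t)$. If $\sigma\le\tau$ are stopping times and $(R_t,\qv_t)\in G$ for $\sigma\le t<\tau\wedge\zeta$, then
$$\E[S_\tau;\ \tau<\zeta]\le\E[S_\sigma;\ \sigma<\zeta].$$
\end{lemma}

\begin{proof}
By \eqref{eq:tang}, $U_r$ vanishes at $r=0$. So $\Phi(z,v)=U(|z|,v)$ is $C^1$ where $(|z|,v)\in G$, with gradient $\nabla\Phi=U_r\,z/|z|$ in $z$, read as $0$ at $z=0$. At such a point we claim that
\begin{equation}\label{eq:vec}
\Phi(z+\xi,v)\le\Phi(z,v)+\nabla\Phi\cdot\xi-U_v\,|\xi|^2\quad\hbox{for}\ |\xi|\le1.
\end{equation}
Put $r=|z|$ and $s=|z+\xi|$. If $r=0$ this is \eqref{eq:rad}. Otherwise
$$s-r=\frac{z\cdot\xi}r+\frac{|\xi|^2-(s-r)^2}{2r}.$$
The last numerator is non-negative, so \eqref{eq:vec} follows on substituting this in the linear term of \eqref{eq:rad} and using $U_r/2r\le-U_v$.

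In discrete time, suppose that $x+M_n=z$ and $\qv_n=v$ with $(|z|,v)\in G$. Since $v'=\qv_{n+1}$ is $\F_n$-measurable, \eqref{eq:vec} at $(z,v')$ and convexity in $v$ give
$$\E[S_{n+1}\mid\F_n]\le U(|z|,v')-U_v(|z|,v')(v'-v)\le S_n.$$
For an hjp, use the chain rule between jumps and compensate the jumps. For a.e.\ $t$ between $\sigma$ and $\tau\wedge\zeta$, with $z=x+M_t$ and $v=\qv_t$, the drift of $S$ is
$$q_t\int_0^1\big(\Phi(z+\Delta_t(u),v)-\Phi(z,v)-\nabla\Phi\cdot\Delta_t(u)+U_v\,|\Delta_t(u)|^2\big)\,du\le0.$$
In either case, choose bounded stopping times $\tau_n\uparrow\zeta$ up to which $M$ is bounded, as is $\int q_s\,ds$ in the case of an hjp. Optional stopping and $S\ge0$ give $\E[S_\tau;\tau<\tau_n]\le\E[S_\sigma;\sigma<\tau_n]$. Now let $n\to\infty$.
\end{proof}

For $w\in C^2$ and $0\le h\le1$ define
$$\LL_hw(r)=\int_0^1(1-z)\,w''(r+zh)\,dz.$$
Thus $\LL_0w=w''/2$, and $\LL_hw(r)=(w(r+h)-w(r)-hw'(r))/h^2$ for $h>0$. This is the generator of a martingale with diffusivity $1$ and jumps of size $h$. If $w$ is a positive combination of exponentials, then $\LL_hw(r)$ is convex in $h$. The next lemma solves the free boundary problem.

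\begin{lemma}[The centre]\label{lem:f}
The orbit of \eqref{eq:ode} described in Section \ref{sec:main} exists and is unique. The function $f$ is positive, non-decreasing and $C^2$ on $\R_+$, with $f'(0)=0$ and $f(r)-e^{\lambda r}\to0$ as $r\to\infty$. It satisfies
\begin{equation}\label{eq:hjb}
\max_{0\le h\le1}\LL_hf(r)=\phi f(r)\quad\hbox{for}\ r\ge0,
\end{equation}
and the maximum is attained at $h=1$ when $r\ge r_0$. Also, $\theta>2\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: the function $g$.} We have $g(0)=1$, $g'<\lambda g$, $g''>\lambda^2g$ and $g''''>0$. By \eqref{eq:lambda} and the choice of $\alpha$,
\begin{equation}\label{eq:g}
g(z+1)=(1+\phi)g(z)+g'(z),\qquad g''(z)-2\phi g(z)=\alpha(2\phi-\lambda^2)(e^{-\theta z}-e^{\lambda z}).
\end{equation}
Write $g[z_1,z_2,z_3,z_4]$ for the divided difference, with repeated nodes allowed. It is strictly increasing in each node, because $g''''>0$. Let $m=g'(0)$. From \eqref{eq:g} we get $g''(0)=2\phi$, $g(1)=1+\phi+m$ and $g'(1)=(1+\phi)m+2\phi$. Hence
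\begin{equation}\label{eq:dd}
g[0,0,0,1]=g(1)-1-m-\phi=0,\qquad g[0,0,1,1]=m+g'(1)-2(g(1)-1)=\phi m.
\end{equation}
It follows that $m>0$ and $g'''(0)=6g[0,0,0,0]<0$. Since $m=(\lambda\theta-2\phi)/(\theta-\lambda)$ and $\phi=\gamma\lambda$, we obtain $\theta>2\gamma$.

\medskip
\emph{Step 2: the orbit.} Put $W=2\phi A-g''(s)$, so that $\dot b=W$. Near the origin $A=1-mb+O(b^2+s^2)$. So the origin is an equilibrium of \eqref{eq:ode}, with Jacobian
$$\begin{pmatrix}-2\phi m&-g'''(0)\\ \phi m&\phi m\end{pmatrix}.$$
The determinant is negative and the off-diagonal entries are positive. Hence the origin is a saddle, and the positive eigenvalue has an eigenvector with positive entries. By the unstable manifold theorem, exactly one orbit tends to the origin from the positive quadrant as $t\to-\infty$. It is tangent to that eigenvector, so $\dot b,\dot s>0$ for large negative $t$. Let $(-\infty,t_*)$ be the maximal interval on which
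\begin{equation}\label{eq:region}
B>0,\qquad W>0,\qquad j<1,\qquad\phi j^2<1.
\end{equation}
On this interval $b$ and $s$ are positive and increasing, and $A>0$ because $W>0$. Define the parabola
$$Q_t(z)=g(s)+g'(s)(z-s)+\phi A(z-s)^2=A+B(z+b)+\phi A(z+b)^2.$$
The two expressions agree by the definitions of $A$ and $B$. The first gives
$$\dot Q_t(z)=-\phi jBW(z-s)+\phi\dot A(z-s)^2.$$
Differentiating $A=Q_t(-b)$ now gives $(1-\phi j^2)(\dot A+BW)=0$. Using also $B=Q_t'(-b)$, we find
\begin{equation}\label{eq:dots}
\dot A=-BW,\qquad\dot Q_t(z)=\phi BW(s-z)(z+b),\qquad\dot B=-(2\phi A-\phi jB)W.
\end{equation}
Thus $b,s,A$ are monotone and bounded. They have limits as $t\uparrow t_*$, and so do $B,W,Q_t$. We use these limits as the values at $t_*$, even if $t_*=\infty$.

Define $\tilde g=g$ on $\R_+$ and $\tilde g(-b(t))=A(t)$ for $t\le t_*$. By \eqref{eq:dots},
\begin{equation}\label{eq:gt}
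\tilde g'(-b)=B,\qquad\tilde g''(-b)=2\phi A-\phi jB.
\end{equation}
These tend to $m$ and $2\phi$ as $t\to-\infty$, so $\tilde g$ is $C^2$ on $[-b(t_*),\infty)$. For $t\le t_*$ we claim that
\begin{equation}\label{eq:between}
Q_t\ge\tilde g\ \ \hbox{on}\ [-b,s],\qquad\hbox{and}\qquad g(-b)>\tilde g(-b).
\end{equation}
Each $z\ne0$ in $[-b,s]$ was an endpoint of this growing interval at some time $t'\le t$. At that time $Q_{t'}(z)=\tilde g(z)$, and $\dot Q(z)\ge0$ afterwards by \eqref{eq:dots}. With continuity at $z=0$, this proves the first claim. For the second, $w=g-\tilde g$ satisfies $w(0)=w'(0)=0$, and $w''-2\phi w>0$ on $[-b,0)$ by \eqref{eq:g} and \eqref{eq:gt}. Therefore
$$w(-b)=\int_{-b}^0\frac{\sinh(\sqrt{2\phi}\,(z+b))}{\sqrt{2\phi}}\,(w''-2\phi w)(z)\,dz>0.$$

\medskip
\emph{Step 3: jumps beyond the point of tangency.} Fix $t\le t_*$, so that $W\ge0$ and $j\le1$. We show that
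\begin{equation}\label{eq:beyond}
j<1,\qquad W>0,\qquad Q_t\ge g\ \ \hbox{on}\ [s,1-b].
\end{equation}
Let $E=g-Q_t$. By \eqref{eq:between}, $E(-b)>0\ge E(0)$, so $E$ has a zero $z_0\in(-b,0]$. Also $E(s)=E'(s)=0$, $E''(s)=-W$, and $E(z)\to\infty$ as $z\to\infty$. If $W>0$, there is a further zero $z_1>s$. If $W=0$, then $s$ is a triple zero and we put $z_1=s$. Since $E''''>0$, the points $z_0,s,s,z_1$ are all the zeros of $E$, counted with multiplicity. In particular $E\le0$ on $[s,z_1]$ and $E>0$ on $(z_1,\infty)$.

Apply Rolle's theorem to $e^{(1+\phi)z}E(z)$. It shows that $E_1=E'+(1+\phi)E$ has zeros $y_1,y_2,y_3$, counted with multiplicity, with
$$-b<y_1<y_2=s\le y_3.$$
By \eqref{eq:g}, $E_1(z)$ differs from $g(z+1)$ by a quadratic polynomial. Newton's interpolation formula therefore gives
$$E_1(-b)=g[1-b,\,1+y_1,\,1+y_2,\,1+y_3]\ \prod_{i=1}^3(-b-y_i).$$
All four nodes are positive and the last exceeds $1$, so the divided difference exceeds $g[0,0,0,1]=0$. Thus $E_1(-b)<0$. On the other hand,
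$$E_1(-b)=g(1-b)-B-(1+\phi)A=E(1-b).$$
So $E(1-b)<0$. As $1-b\ge s$, this forces $s<1-b<z_1$, which gives all of \eqref{eq:beyond}.

\medskip
\emph{Step 4: the end of the orbit.} Suppose that $\phi j^2=1$ at $t_*$. Since $A(1-\phi j^2)=g(s)-jg'(s)$, we get $g(s)=jg'(s)<j\lambda g(s)$, so $\phi<\lambda^2$. But also $g(s)=Q_{t_*}(s)=2A+jB\ge2A$, so
$$\lambda^2g(s)<g''(s)\le2\phi A\le\phi g(s),$$
a contradiction. Together with \eqref{eq:beyond}, this shows that the last three inequalities in \eqref{eq:region} still hold at $t_*$. Since $b$ is bounded and $\dot b=W$ has a positive limit, $t_*$ is finite. The vector field is smooth near $(b(t_*),s(t_*))$, so maximality forces $B(t_*)=0$.

Hence $r_0=b(t_*)$, $f(r)=\alpha^{-1}e^{\lambda r_0}\tilde g(r-r_0)$, $f(0)>0$ and $f'(0)=0$. The function $f$ is non-decreasing because $B\ge0$, and $g'\ge m$ on $\R_+$. For $r\ge r_0$, the difference $f(r)-e^{\lambda r}$ is a multiple of $e^{-\theta r}$.

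It remains to check \eqref{eq:hjb}. For $r\ge r_0$, \eqref{eq:g} gives $\LL_1f=\phi f$ and $\LL_0f\le\phi f$, and convexity in $h$ covers $0<h<1$. For $r=r_0-b$ with $b>0$, \eqref{eq:between} and \eqref{eq:beyond} give $\tilde g\le Q_t$ on $[-b,1-b]$, with equality at $s$. By the second expression for $Q_t$, this says that $\LL_hf(r)\le\phi f(r)$ for $0<h\le1$, with equality at $h=j$. The case $h=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We start with \eqref{eq:Kbounds}. Let $F_\beta(r)=e^{\lambda r}+(\lambda/\beta)e^{-\beta r}$, so that $F_\beta'(0)=0$. By \eqref{eq:lambda}, $\LL_1F_\theta=\phi F_\theta$. Since $2\gamma<\theta$, we have $\LL_1F_{2\gamma}\le\phi F_{2\gamma}$. Also
$$F_{2\gamma}''(r)-2\phi F_{2\gamma}(r)=(2\phi-\lambda^2)(e^{-2\gamma r}-e^{\lambda r})\le0,$$
so $\LL_hF_{2\gamma}\le\phi F_{2\gamma}$ for all $h\in[0,1]$, by convexity in $h$. Let $w$ be either $f-F_\theta$ or $F_{2\gamma}-f$. Then $w'(0)=0$ and $w$ vanishes at infinity. By \eqref{eq:hjb}, for each $r$ there is $h\in[0,1]$ with $\LL_hw(r)\le\phi w(r)$. If $w$ took a negative value, it would have a negative global minimum at some $r\ge0$. There $w'(r)=0$, so $\LL_hw(r)\ge0$ for every $h$, a contradiction. Hence $F_\theta\le f\le F_{2\gamma}$, which is \eqref{eq:Kbounds}. In particular,
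\begin{equation}\label{eq:fexp}
e^{\lambda r}\le f(r)\le e^{\lambda r}+1.
\end{equation}

For the upper bound in \eqref{eq:exp}, take $U(r,v)=f(r)e^{-\phi v}$ and $G=\R_+^2$. On $[0,r]$ we have $f''\le2\phi f\le2\phi f(r)$. Integrating gives $f'(r)\le2\phi rf(r)$, which is \eqref{eq:tang}, and Taylor's theorem gives \eqref{eq:rad} for $s\le r$. For $r\le s\le r+1$, \eqref{eq:rad} follows from \eqref{eq:hjb}. Lemma \ref{lem:radial} with $\sigma=0$, together with \eqref{eq:fexp}, shows that the supremum is at most $f(|x|)$.\\

For the lower bound, identify a one-dimensional subspace containing $x$ with $\R$, so that $x\ge0$. Fix $\ep>0$. The function $(r,h)\mapsto\LL_hf(r)-\phi f(r)$ is uniformly continuous on $[0,r_0]\times[0,1]$. By \eqref{eq:hjb} there is therefore a step function $h:\R_+\to(0,1]$, with finitely many steps and equal to $1$ beyond $r_0$, such that
$$\LL_{h(r)}f(r)\ge\phi f(r)-\ep\quad\hbox{for all}\ r\ge0.$$
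Define an hjp $Z$ with $Z_0=x$ as follows, writing $h=h(|Z|)$. When $Z\ne0$, it moves towards $0$ at speed $1/h$, and jumps a distance $h$ away from $0$ at rate $1/h^2$. When $Z=0$, it stays there until it jumps to $h$ or $-h$, each at rate $1/(2h^2)$. Then $Z$ has drift $0$ and diffusivity $1$, so $M=Z-x$ is admissible, with $\qv_t=t$ and $\zeta=\infty$.

The drift of $f(|Z|)$ is $\LL_hf(|Z|)$, where at $Z=0$ we use $f'(0)=0$. So $S_t=f(|Z_t|)e^{-\phi t}$ has drift between $-\ep e^{-\phi t}$ and $0$. The rate and the jumps are bounded, so $\sup_{s\le t}S_s$ is integrable. Thus, for every bounded stopping time $\tau$,
\begin{equation}\label{eq:near}
\E[S_\tau]\ge f(|x|)-\ep/\phi.
\end{equation}
By \eqref{eq:fexp}, $\E[\exp(\lambda|Z_t|-\phi t)]\ge f(|x|)-\ep/\phi-e^{-\phi t}$. Let $t\to\infty$ and then $\ep\to0$.
\end{proof}

Theorem \ref{thm:main} requires two more lemmas. The first collects the properties of $V$.

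\begin{lemma}[The edge]\label{lem:V}
The function $k$ is positive and has integral $I$. Moreover, the following hold.
\begin{enumerate}[label=(\alph*)]
\item On $\R_+$, $V$ is $C^1$, convex and decreasing, and $V(y)\ge e^{-2\gamma y}$. For $y>0$ and $-\infty<h\le1$,
\begin{equation}\label{eq:Vineq}
V(y-h)\le V(y)+(h+\gamma h^2)|V'(y)|,
\end{equation}
with equality at $h=y\wedge1$.
\item For each $\Gamma>0$ there are $C_1,\delta_1>0$ such that $|V(y)e^{\lambda y}/C-1|\le C_1e^{-\delta_1y}$ for all $y\ge0$ and $\gamma\le\Gamma$.
\item Let $\ell=\log(1+\gamma)-1$. If $\ell>0$ and $\gamma a\ge1$, then $V(a-1/2\gamma)\le V(a)\exp(1/\min(\gamma a,\ell))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $k$ is obtained by solving $(1+\gamma)k'(y)=k(y)-k(y-1)$ on successive unit intervals. It is $C^1$ except at $y=1$, where we use the left derivative. Let $Pw(y)=(1+\gamma)^{-1}\int_{y-1}^yw$. We use the following comparison principle for locally bounded measurable $w$:
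\begin{equation}\label{eq:comp}
\hbox{if}\ w\ge0\ \hbox{on}\ [y_0-1,y_0]\ \hbox{and}\ w\ge Pw\ \hbox{on}\ (y_0,\infty),\ \hbox{then}\ w\ge0\ \hbox{on}\ (y_0,\infty).
\end{equation}
Indeed, a negative infimum $w_*$ over $[y_0-1,y_1]$ would satisfy $w_*\ge w_*/(1+\gamma)$, which is impossible.

Since $e^\lambda-1=(1+\gamma)\lambda$, the operator $P$ fixes $e^{-\lambda y}$. Put $\kappa(y)=k(y)e^{\lambda y}$. By \eqref{eq:comp}, for $n\ge0$ the function $\kappa$ has the same infimum and supremum on $[n,\infty)$ as on $[n,n+1]$. In particular $(1+\gamma)^{-2}\le\kappa\le e^\lambda$, so $k$ is positive and integrable. Integrating \eqref{eq:k} over $[1,\infty)$ gives $\gamma\int_1^\infty k=\int_0^1yk(y)dy$, from which $\int_0^\infty k=I$.

\medskip
(a) We have $0\le-k'\le2\gamma k$ on $[0,1]$. Since $k'=Pk'$ on $(1,\infty)$, \eqref{eq:comp} extends both inequalities to $\R_+$. So $V$ is convex, and $V''\le2\gamma|V'(y)|$ a.e.\ on $[y,\infty)$. This gives \eqref{eq:Vineq} for $h\le0$. Integrating $-k'\le2\gamma k$ over $[y,\infty)$ gives $-V'\le2\gamma V$, so $V(y)\ge e^{-2\gamma y}$.

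Equality at $h=y\wedge1$ follows directly from \eqref{eq:k}. It implies \eqref{eq:Vineq} for $y<h\le1$, since $V$ is constant on the negative half-line. It remains to show, for fixed $h\in(0,1]$, that
$$J(y)=h(1+\gamma h)k(y)-\int_{y-h}^yk\ge0\quad\hbox{for}\ y\ge h.$$
Let $k_0(y)=(1+\gamma y)^{-2}$ on all of $\R_+$. For $y\ge h$,
\begin{equation}\label{eq:k0}
\int_{y-h}^yk_0=\frac h{(1+\gamma(y-h))(1+\gamma y)}\le h(1+\gamma h)k_0(y).
\end{equation}
This proves $J\ge0$ on $[h,1]$. With $h=1$ it gives $Pk_0\le k_0$ on $[1,\infty)$. So $k\le k_0$ by \eqref{eq:comp}, and for $y\ge1$,
$$k(y)\le Pk_0(y)=\frac1{(1+\gamma)(1+\gamma(y-1))(1+\gamma y)}.$$
For $1\le y\le1+h$, substitute $\int_{y-h}^yk=(1+\gamma)k(y)-\int_{y-1}^{y-h}k_0$ to get
$$J(y)=(1-h)\Big(\frac1{(1+\gamma(y-1))(1+\gamma(y-h))}-(1+\gamma(1+h))k(y)\Big).$$
This is non-negative by the bound on $k(y)$, because
$$(1+\gamma)(1+\gamma y)-(1+\gamma(y-h))(1+\gamma(1+h))=\gamma^2h(1+h-y)\ge0.$$
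Finally $J=PJ$ on $(1+h,\infty)$, so \eqref{eq:comp} applies with $y_0=1+h$.

\medskip
(b) For $y\ge1$ we have $\kappa(y)=\int_0^1\kappa(y-z)\pi(z)dz$, where $\pi(z)=e^{\lambda z}/(1+\gamma)$ is a probability density on $[0,1]$. For $y\ge2$, $\kappa(y)$ is therefore the average of $\kappa(y-z)$ against
$$(\pi*\pi)(z)\ge(1+\gamma)^{-2}\min(z,2-z),\qquad0\le z\le2.$$
Two translates of $\pi*\pi$ at distance at most $1$ share mass at least $(1+\gamma)^{-2}/4$. Let $\omega_n$ be the oscillation of $\kappa$ on $[n,n+1]$, which is also its oscillation on $[n,\infty)$. Then
$$\omega_{n+2}\le\Big(1-\frac1{4(1+\gamma)^2}\Big)\omega_n.$$
So $\kappa$ has a positive limit $\kappa_\infty$, and $\kappa/\kappa_\infty\to1$ exponentially fast, uniformly for $\gamma\le\Gamma$. Differentiation shows that $\int_{y-1}^y\kappa(z)(e^\lambda-e^{\lambda(y-z)})dz$ is constant for $y\ge1$. Comparing $y=1$ with $y\to\infty$ gives
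$$e^\lambda\int_0^1k(z)(e^{\lambda z}-1)\,dz=\kappa_\infty(e^\lambda-1-\gamma).$$
That is, $\kappa_\infty=\lambda IC$. Integrating $k$ over $[y,\infty)$ proves (b).

\medskip
(c) Fix $y\ge1$ and let $N(z)=\int_{y-1}^{y-1+z}k$ for $0<z\le1$. By \eqref{eq:Vineq}, $N(z)\le z(1+\gamma z)N'(z)$, so $N(z)(1+\gamma z)/z$ is non-decreasing. Hence
$$(1+\gamma)k(y+z)\ge N(1)-N(z)\ge N(1)\frac{1-z}{1+\gamma z}=(1+\gamma)k(y)\frac{1-z}{1+\gamma z}.$$
Integrating in $z$ gives $\gamma\int_y^\infty k\ge\ell k(y)$ for $y\ge1$. For $0\le y\le1$, put $u=(1+\gamma y)/(1+\gamma)$ and split the integral at $1$ to get
$$\frac\gamma{k(y)}\int_y^\infty k\ge(1+\gamma y)(1-u)+\ell u^2\ge\frac34\min(1+\gamma y,\ell).$$
Thus $-V'/V\le4\gamma/(3\min(\gamma a,\ell))$ on $[a-1/2\gamma,a]$, and (c) follows by integration.
\end{proof}

To use $V$ in $\X$ we round off the norm at the origin. Let
$$\nu(r)=r+\frac{e^{-2\gamma r}}{2\gamma},\qquad Y_t=|x|+a+\gamma\qv_t-R_t,\qquad T=\inf\{t<\zeta:Y_t\le0\},$$
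with $\inf\varnothing=\infty$. Thus $Y$ is the distance to the edge, and $p(a,x)=\sup_M\P(T<\zeta)$.

\begin{lemma}[Rounding the norm]\label{lem:round}
If $M$ is admissible and $\sigma\le T$ is a stopping time, then
$$\P(T<\zeta)\le\E\Big[V\Big(Y_\sigma-\frac{e^{-2\gamma R_\sigma}}{2\gamma}\Big);\ \sigma<\zeta\Big].$$
\end{lemma}

\begin{proof}
We first show that for $r,s\ge0$, the difference $h=\nu(s)-\nu(r)$ satisfies
\begin{equation}\label{eq:nu}
h+\gamma h^2\le\nu'(r)(s-r)+\gamma(s-r)^2.
\end{equation}
Put $z=2\gamma(s-r)$ and $\beta=e^{-2\gamma r}\le\min(1,e^z)$, so that $2\gamma h=z-\beta(1-e^{-z})$. The right-hand side of \eqref{eq:nu} minus the left equals
$$\frac\beta{2\gamma}\Big(1-e^{-z}-ze^{-z}-\frac\beta2(1-e^{-z})^2\Big).$$
If $z\ge0$, use $\beta\le1$ to bound the bracket below by $e^{-z}(\sinh z-z)\ge0$. If $z<0$, use $\beta\le e^z$ to bound it below by $\int_0^{|z|}(ye^y-\sinh y)dy\ge0$. This proves \eqref{eq:nu}.

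Now let $U(r,v)=V(|x|+a+\gamma v-\nu(r))$, and let $G$ be the set where the argument of $V$ is positive. On $G$ we have $U_r=|V'|\nu'(r)$ and $U_v=-\gamma|V'|$, and $U$ is convex in $v$. Since $0\le\nu'(r)\le\min(1,2\gamma r)$, \eqref{eq:tang} holds, and $\nu(s)-\nu(r)\le1$ for $s\le r+1$. So \eqref{eq:rad} follows from \eqref{eq:Vineq} and \eqref{eq:nu}. Let $\tau$ be the first time $t\ge\sigma$ at which $(R_t,\qv_t)\notin G$. Then $\tau\le T$ because $\nu(r)\ge r$, and $U(R_\tau,\qv_\tau)=1$ on $\{\tau<\zeta\}$ by right-continuity. Apply Lemma \ref{lem:radial}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first bound in (i) follows from \eqref{eq:exp} with $\tau=T$. The other upper bound is Lemma \ref{lem:round} with $\sigma=0$.\\

For the lower bounds we work on a line, as before. Suppose that $Z=x+M$ has been constructed up to a stopping time $\sigma$, with $\qv_\sigma=\sigma$ and $Y_\sigma>0$. Reflecting if necessary, assume that $Z_\sigma\ge0$. For $t\ge\sigma$ put $\hat Y_t=|x|+a+\gamma t-Z_t$ and $h=\hat Y\wedge1$. Let $Z$ move down at speed $1/h$ and jump up by $h$ at rate $1/h^2$, and stop when $\hat Y=0$. We call this the \emph{final phase}.

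In the final phase $\hat Y$ increases between jumps. A jump from $\hat Y\le1$ ends the phase, and the other jumps occur at rate $1$ and leave $\hat Y$ positive. So on each path the rate is bounded on bounded intervals, and $Z$ is an hjp with drift $0$ and, until it stops, diffusivity $1$. By the equality case of \eqref{eq:Vineq}, the stopped process $V(\hat Y)$ has drift $0$, so it is a bounded martingale. Since $\qv_t\le t$, the strong law for martingales gives $M_t/t\to0$. Hence $V(\hat Y_t)\to0$ a.s.\ on the event that $\hat Y$ never reaches $0$. It follows that
\begin{equation}\label{eq:final}
\P(T<\infty\mid\F_\sigma)\ge V(Y_\sigma)\quad\hbox{on}\ \{\sigma<\infty\}.
\end{equation}
Taking $\sigma=0$ gives $p(a,x)\ge V(a)$, which completes (i).\\

Next we join the centre to the edge. Suppose that $a\ge8$ and $\gamma a\ge2$, and put
$$\sigma=\inf\{t<\zeta:Y_t\le a/2\},\qquad\eta=\sup_{y\ge a/4}|V(y)e^{\lambda y}/C-1|.$$
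On $\{\sigma<\zeta\}$ we have $Y_\sigma\ge a/2-1$ and $R_\sigma\ge a/2$. Hence the shift in Lemma \ref{lem:round} is at most $e^{-\gamma a}/2\gamma\le a/8$, and the argument of $V$ there is at least $a/4$. Note that
$$e^{-\lambda Y_t}=e^{-\lambda(|x|+a)}\exp(\lambda R_t-\phi\qv_t).$$
Using Lemma \ref{lem:round}, $\lambda<2\gamma$ and then Theorem \ref{thm:exp}, we obtain
$$\P(T<\zeta)\le(1+\eta)\exp(e^{-\gamma a})\,C\,\E[e^{-\lambda Y_\sigma};\sigma<\zeta]\le(1+\eta)\exp(e^{-\gamma a})\,CK(|x|)e^{-\lambda a}.$$

For a matching lower bound, run the process $Z$ from the proof of Theorem \ref{thm:exp} until time $\sigma$, and then start the final phase. By \eqref{eq:fexp}, the process $S_t=f(|Z_t|)e^{-\phi t}$ is bounded by a constant up to time $\sigma$. On $\{\sigma=\infty\}$ it tends to $0$, since $Z_t/t\to0$. Apply \eqref{eq:near} at $\sigma\wedge t$ and let $t\to\infty$ to get $\E[S_\sigma;\sigma<\infty]\ge f(|x|)-\ep/\phi$. By \eqref{eq:fexp} again, $f(R_\sigma)\le(1+e^{-\lambda a/2})e^{\lambda R_\sigma}$, so
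$$\E[e^{-\lambda Y_\sigma};\sigma<\infty]\ge\frac{e^{-\lambda(|x|+a)}(f(|x|)-\ep/\phi)}{1+e^{-\lambda a/2}}.$$
Now use \eqref{eq:final} and let $\ep\to0$. Together with the upper bound, this gives
\begin{equation}\label{eq:sandwich}
\frac{1-\eta}{1+e^{-\lambda a/2}}\le\frac{p(a,x)}{CK(|x|)e^{-\lambda a}}\le(1+\eta)\exp(e^{-\gamma a}).
\end{equation}
By Lemma \ref{lem:V}(b), $\eta\le C_1e^{-\delta_1a/4}$, and (iii) follows.\\

It remains to prove (ii). The ratio $\lambda/\gamma=\lambda^2/(e^\lambda-1-\lambda)$ decreases from $2$ to $0$ as $\gamma$ increases. By (i), \eqref{eq:Kbounds} and Lemma \ref{lem:V}(c), if $\ell>0$ and $\gamma a\ge1$ then
$$\frac1{1+\lambda/2\gamma}\le\frac{p(a,x)}{K(|x|)V(a)}\le\exp\Big(\frac1{\min(\gamma a,\ell)}\Big).$$
Given $\ep>0$, we can therefore choose $\Gamma$ so that the middle ratio is within $\ep$ of $1$ whenever $\gamma>\Gamma$ and $\gamma a>\Gamma$. On the range $\gamma\le\Gamma$, both $a$ and $\lambda a$ tend to infinity uniformly as $\gamma a\to\infty$. By Lemma \ref{lem:V}(b), $\eta\to0$ uniformly on this range, and so $V(a)/(Ce^{-\lambda a})\to1$ uniformly. Then \eqref{eq:sandwich} shows that the middle ratio is within $\ep$ of $1$ on this range too, once $\gamma a$ is large enough. This proves (ii). Every lower bound above came from an hjp with values in a line, which gives the last assertion.
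\end{proof}

\end{document}
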